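\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\hmu}{\widehat{\boldsymbol{\mu}}}
\newcommand{\tmu}{\widetilde{\boldsymbol{\mu}}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Reg}{\mathcal{R}}
\begin{document}

\title{\textbf{Optimal rates of model selection for normal observations under R\'{e}nyi's pseudodistances and other robust losses}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
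Criteria of Akaike type select a model by estimating the prediction loss of each candidate fit. For the squared error, Stein's formula does this without bias in any dimension. This paper determines what is possible for robust losses, when the observations are independent and normal with arbitrary means and known variance.
For every bounded or Lipschitz loss that is not affine we obtain, up to logarithmic factors, the minimax error in estimating the prediction loss and the minimax regret in selecting between two fits, in the worst case over Lipschitz fits.
The exponent of $1/n$ is $(1+\alpha)/(2+4\alpha)$ for the R\'{e}nyi pseudodistance (RP) with tuning parameter $\alpha$, and $1/4$ for the absolute, Huber and Tukey losses.
An explicit criterion attains these rates. No rule has a better exponent, even for choosing between least squares and the lasso in a saturated orthogonal design.
For bounded losses the results extend to a known proportion $\varepsilon$ of gross errors, with $\max(n^{-1/2},\varepsilon)$ in place of $n^{-1/2}$.
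Finally, for the minimum RP estimator we find the exact exponent in a restricted model with $n/2$ parameters, and we show that, already for the location model, no criterion with bounded first absolute moment is unbiased at all mean vectors.
\end{abstract}

\section{Introduction}

Suppose that several models have been fitted to the same observations and that one of them must be chosen for prediction. The loss of a fit on the observed data is too optimistic, because the fit has adapted to the noise. A model selection criterion corrects this optimism with a penalty, and its usefulness depends on how accurately the corrected value estimates the loss on new data.

The Akaike information criterion \cite{aka73} and Mallows' $C_p$ \cite{mal73} are the classical examples. For normal observations with known variance and the squared error, Stein \cite{ste81} found a penalty that is exactly unbiased for weakly differentiable fits, whatever the dimension and whether or not the model is true. Its error is typically of order $n^{-1/2}$; see Bellec and Zhang \cite{bezh21}. Efron \cite{efr04} developed covariance penalties for the wider class of Bregman losses. The usual robust losses lie outside this class.

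Robust criteria have therefore been derived from asymptotic expansions. This was done for M-estimators by Ronchetti \cite{ron85} and Burman and Nolan \cite{buno95}, for the density power divergence in \cite{maleka09}, and for the R\'{e}nyi pseudodistance (RP) of \cite{johjhaba01} in \cite{tokatr20}; see \cite{gomo26} for a recent variant. For independent but not identically distributed observations (i.n.i.d.o.), Kurata and Hamada \cite{kuha18} used the density power divergence, and Felipe, Jaenada, Miranda and Pardo \cite{fejamipa23} introduced the $RP_{NH}$-criterion. The justification of the latter is its unbiasedness \cite[Theorem 7]{fejamipa23}, which comes from a second order expansion with a fixed number of parameters. There are also criteria for high-dimensional robust fits \cite{besh22}, but they concern random designs and a squared error target.

This leaves open whether a robust loss admits a criterion as good as Stein's. The purpose of this paper is to show that it does not, and to find the best accuracy that can be reached. For every bounded or Lipschitz loss that is not affine, one explicit function of the loss gives both the minimax error of a criterion and the minimax regret of selecting between two fits, up to logarithmic factors and in the worst case over Lipschitz fits (Theorems \ref{th:upper} and \ref{th:lower}). This function always exceeds $n^{-1/2}$ by more than any power of $\log n$. Some cases are shown below, with factors $n^{o(1)}$ omitted.

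\begin{center}
\begin{tabular}{|l|l|c|}
\hline
Loss & Fits & Optimal rate \\
\hline
Absolute, Huber, Tukey & Lipschitz, worst case & $n^{-1/4}$ \\
RP & Lipschitz, worst case & $n^{-(1+\alpha)/(2+4\alpha)}$ \\
Squared Hellinger distance & Lipschitz, worst case & $n^{-2/5}$ \\
RP & Minimum RP, paired design & $n^{-(2+3\alpha)/(4+8\alpha)}$ \\
\hline
\end{tabular}
\end{center}

Throughout, the uncontaminated observations are normal with known variance. The lower bounds hold for all statistics and all selection rules, including cross-validation and the bootstrap. They use models whose dimension is proportional to $n$, so they do not contradict the expansions in fixed dimension. However, those expansions cannot be made exact, even with one parameter (Theorem \ref{th:nounbiased}).

The closest earlier constructions known to us are the approximate risk estimates of Mukherjee, Brown and Rusmevichientong \cite{mubrru15} for shrinkage rules under the check loss, and those of Chen, Lei, Sudijono, Sun and Xie \cite{chle25} for compound selection decisions. Both treat particular losses and families of coordinatewise rules. Several of our tools are also borrowed. Truncated Fourier inversion and oscillating alternatives come from deconvolution \cite{fan91}, where polynomial rates are known to arise when the target and the noise both have Gaussian smoothness \cite{buco09}. Complex arguments were used for unbiased estimation by Stefanski \cite{ste89}. Lower bounds for additive functionals from two product priors are standard \cite{calo11, powu19}. What we believe to be new is the rate for a general loss, the criterion for general fits, and the lower bounds for selection.

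The paper is arranged as follows. Section 2 defines the problem and the function that governs it. Section 3 introduces the criterion and bounds its error. It also gives a randomized version that, for bounded losses and no gross errors, needs no regularity of the fits. Section 4 contains the lower bounds. Section 5 studies the minimum RP estimator under restrictions, and Section 6 concludes.

\section{Prediction losses for independent but not identically distributed observations}

Let $\bY=(Y_1,\dots,Y_n)$ be i.n.i.d.o. with distributions
\begin{equation}\label{model}
G_i=(1-\varepsilon)\mathcal{N}(\mu_i,1)+\varepsilon Q_i,\qquad i=1,\dots,n.
\end{equation}
The vector $\bmu\in\R^n$ and the distributions $Q_i$ are unknown and arbitrary, and $\varepsilon\geq0$ is a known bound on the proportion of gross errors. The main case is $\varepsilon=0$. A \textbf{fit} is a measurable map $\hmu:\R^n\to\R^n$, such as the vector of fitted values of a regression estimator. No candidate model is assumed to contain $\bmu$.

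We write $Z$ for a standard normal variable, $\varphi_\sigma$ for the density of $\mathcal{N}(0,\sigma^2)$, $\varphi=\varphi_1$, and $\mathcal{F}g(\omega)=\int g(t)e^{-\ii\omega t}dt$. Prediction errors are measured by a loss $\rho:\R\to\R$. We shall use the following conditions.

\begin{description}
\item[C1.] The loss $\rho$ is measurable, satisfies $|\rho(t)-\rho(t')|\leq C_\rho(1+|t-t'|)$, and is not almost everywhere equal to an affine function.
\item[C2.] Either $\varepsilon=0$ or $\rho$ is bounded.
\item[C3.] For every $i$, $|\widehat{\mu}_i(\by)-\widehat{\mu}_i(\by')|\leq S\|\by-\by'\|_2$ whenever $y_i=y_i'$.
\end{description}

The inequality in \textbf{C1} holds for all bounded losses and all Lipschitz losses. Condition \textbf{C3} holds for all $S$-Lipschitz fits, and with $S=0$ for all fits that act coordinatewise. Constants $C$ may change from line to line. Unless otherwise indicated, they depend only on $\rho$.

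\begin{definition}
Let $\ell(t)=E\rho(t+Z)$. The \textbf{prediction loss} of a fit is
\[
L(\hmu)=\frac1n\sum_{i=1}^n\ell\big(\mu_i-\widehat{\mu}_i(\bY)\big).
\]
The \textbf{minimax error} for a fit and the \textbf{minimax regret} for $l$ fits are
\begin{align*}
\Err(\hmu)&=\inf_U\ \sup_{\bmu,Q_1,\dots,Q_n}E\,|U(\bY)-L(\hmu)|,\\
\Reg(\hmu^{(1)},\dots,\hmu^{(l)})&=\inf_{\widehat s}\ \sup_{\bmu,Q_1,\dots,Q_n}E\Big[L(\hmu^{(\widehat s)})-\min_sL(\hmu^{(s)})\Big],
\end{align*}
where $U$ ranges over all statistics and $\widehat s$ over all rules with values in $\{1,\dots,l\}$.
\end{definition}

Thus $L$ is the expected loss on a new uncontaminated sample with the same means. For bounded $\rho$, drawing the new sample from the $G_i$ would change it by at most $C\varepsilon$, which is negligible in all our bounds.

The function $\Lambda(t)=E\rho(t+\sqrt2Z)=E\ell(t+Z)$ extends to the entire function $\Lambda(z)=\int\rho(t)\varphi_{\sqrt2}(z-t)dt$. Its growth away from the real axis will determine the rates.

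\begin{definition}
For $0<\delta\leq e^{-2}$ put $c=c(\delta)=\sqrt{2\log(1/\delta)}$. The \textbf{modulus of the loss} is
\begin{equation}\label{modulus}
M(\delta)=\sup_{\omega\geq c}e^{-\omega^2/2}N(\omega),\qquad\text{where}\quad N(\omega)=\sup_{x\in\R}|\Lambda'(x+\ii\omega)|.
\end{equation}
\end{definition}

\begin{lemma}\label{le:modulus}
Assume \textbf{C1}. Then $\ell'$ is bounded, $N(\omega)\leq C(1+|\omega|)e^{\omega^2/4}$, and there is $b>0$ such that
\begin{equation}\label{range}
b\,\delta e^{bc}\leq M(\delta)\leq Cc\,\delta^{1/2}.
\end{equation}
Moreover, for all real $x,\omega$ and $k=0,1,2$,
\begin{gather}
|\Lambda^{(k+1)}(x+\ii\omega)|\leq C(c+|\omega|)^k\,M(\delta)\,e^{\max(\omega^2,c^2)/2},\label{cauchy}\\
\int\ell(x+t)\varphi(t)e^{-\ii\omega t}dt=e^{-\omega^2/2}\Lambda(x-\ii\omega).\label{gabor}
\end{gather}
\end{lemma}

\begin{proof}
We have $\ell'(t)=E[Z(\rho(t+Z)-\rho(t))]$, which is bounded. Similarly, for $z=x+\ii\omega$,
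\[
\Lambda'(z)=\int(\rho(t)-\rho(x))\varphi_{\sqrt2}'(z-t)dt,\qquad|\varphi_{\sqrt2}'(z-t)|=\tfrac12|z-t|e^{\omega^2/4}\varphi_{\sqrt2}(x-t).
\]
This gives the bound on $N$ and the upper bound in (\ref{range}).

Convolution with a normal density is injective on tempered distributions, so $\Lambda'$ is not constant. The function $\log N$ is even. It is convex by the three lines theorem, and not constant by Liouville's theorem. Hence $N$ is nondecreasing on $[0,\infty)$ and $N(\omega)\geq be^{b|\omega|}$ for some $b>0$. Taking $\omega=c$ in (\ref{modulus}) gives the lower bound in (\ref{range}).

The definition of $M$ and the monotonicity of $N$ give (\ref{cauchy}) for $k=0$. Cauchy's inequality on a disc of radius $1/(c+|\omega|)$ gives it for $k=1,2$. Finally, (\ref{gabor}) follows from $\varphi(t)e^{-\ii\omega t}=e^{-\omega^2/2}\varphi(t+\ii\omega)$ and $\Lambda=\ell*\varphi$.
\end{proof}

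\subsection{Example: The RP loss under the multiple linear regression model}\label{sec:RP}

In the multiple linear regression model (MLRM) with unit variance, the RP objective function of \cite{fejamipa23} is $n^{-1}\sum_i\rho_\alpha(Y_i-\boldsymbol{X}_i^T\boldsymbol{\beta})$, where $\alpha>0$ and
\[
\rho_\alpha(t)=\frac{1-k_\alpha e^{-\alpha t^2/2}}{\alpha},\qquad k_\alpha=\Big(\frac{1+\alpha}{2\pi}\Big)^{\frac{\alpha}{2(1+\alpha)}}.
\]
Its global minimizer is the \textbf{minimum RP estimator} (MRPE). For $\varepsilon=0$, the prediction loss of this fit is the quantity $H_\alpha(\widehat{\boldsymbol{\theta}}_\alpha)$ that the $RP_{NH}$-criterion is meant to estimate. Put
\[
\kappa=\frac{\alpha}{1+\alpha},\qquad\lambda=\frac{\kappa}{1+\kappa}=\frac{\alpha}{1+2\alpha}.
\]
Then
\[
\ell(t)=\frac1\alpha-\frac{k_\alpha e^{-\kappa t^2/2}}{\alpha\sqrt{1+\alpha}},\qquad\Lambda(z)=\frac1\alpha-\frac{k_\alpha e^{-\lambda z^2/2}}{\alpha\sqrt{1+2\alpha}}.
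\]
Consequently $N(\omega)\asymp(1+|\omega|)e^{\lambda\omega^2/2}$ and
\begin{equation}\label{MRP}
M(\delta)\asymp c\,\delta^{(1+\alpha)/(1+2\alpha)}.
\end{equation}

With known variance, the density power divergence leads to an affine function of the same loss. For $\alpha=1/3$, $\ell(t)$ is an affine function of $1-e^{-t^2/8}$, the squared Hellinger distance between $\mathcal{N}(t,1)$ and $\mathcal{N}(0,1)$.

As $\alpha$ varies, (\ref{MRP}) takes every exponent strictly between the two extremes in (\ref{range}). The exponent $1/2$ will appear in Section \ref{sec:lasso}. The exponent $1$ occurs for $\rho(t)=1-(\sin t/t)^2$: its spectrum lies in $[-2,2]$, so $N(\omega)\leq Ce^{2|\omega|}$ and $M(\delta)\leq C\delta e^{2c}$.

\section{Model selection criterion based on deconvolution}

Linear fits present no difficulty. Suppose that $\varepsilon=0$ and $\hmu=\boldsymbol{H}\bY$ with $H_{ii}\geq0$. The $i$-th residual and the $i$-th prediction error are then normal with the same mean, and their variances differ by $2H_{ii}$. Hence $n^{-1}\sum_iE_Z\rho(Y_i-\widehat{\mu}_i+\sqrt{2H_{ii}}Z)$ is unbiased for every $\rho$. The difficulty arises when a robust loss is combined with a nonlinear fit.

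For such a fit, the penalty must take into account how each fitted value responds to its own observation. We describe this by the \textbf{residual curves}
\[
r_i(y)=y-\widehat{\mu}_i(Y_1,\dots,Y_{i-1},y,Y_{i+1},\dots,Y_n),\qquad y\in\R.
\]
The curve $r_i$ does not depend on $Y_i$, and $r_i(Y_i)$ is the ordinary residual. Fix a smooth function $\chi_0:\R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, and let $\chi(\omega)=\chi_0(c(|\omega|-c))$.

\begin{definition}
The \textbf{deconvolution criterion} with parameter $\delta$ is
\begin{equation}\label{DC}
DC_\delta(\hmu)=\frac1n\sum_{i=1}^n\Big[\Lambda\big(r_i(Y_i)\big)+\int K\big(r_i(y),Y_i-y\big)dy\Big],
\end{equation}
where $K$ is the real kernel
\[
K(x,t)=\frac1{2\pi}\int\chi(\omega)\big[\Lambda(x-\ii\omega)-\Lambda(x)\big]e^{\ii\omega t}d\omega.
\]
Among several fits, we select one that minimizes $DC_\delta$.
\end{definition}

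If we formally take $\rho(t)=t^2$ and $\chi\equiv1$, the $i$-th term of (\ref{DC}) becomes $(Y_i-\widehat{\mu}_i)^2+2\,\partial\widehat{\mu}_i/\partial Y_i$, which is Stein's formula. The next lemma shows how $\delta$ trades the size of the penalty against its bias.

\begin{lemma}\label{le:kernel}
Assume \textbf{C1}. Then
\begin{equation}\label{size}
\int\sup_x\big(|K(x,t)|+|\partial_xK(x,t)|\big)dt\leq Cc^3M(\delta)/\delta.
\end{equation}
If $Y\sim\mathcal{N}(\theta,1)$, $r:\R\to\R$ is measurable and $f(y)=y-r(y)$, then
\begin{equation}\label{bias}
\Big|E\Big[\Lambda(r(Y))+\int K(r(y),Y-y)dy-\ell(\theta-f(Y))\Big]\Big|\leq Cc^3M(\delta).
\end{equation}
\end{lemma}

\begin{proof}
Write $M=M(\delta)$ and $F_x(\omega)=\Lambda(x-\ii\omega)-\Lambda(x)$. By (\ref{cauchy}), for $j\leq1$ and $k\leq2$,
\begin{equation}\label{Fbound}
|\partial_x^j\partial_\omega^kF_x(\omega)|\leq C(c+|\omega|)^{k+1}Me^{\max(\omega^2,c^2)/2}.
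\end{equation}
The function $\chi$ vanishes for $|\omega|\geq c+1/c$, and $|\chi^{(k)}|\leq Cc^k$. Therefore
\[
\int|\partial_x^j\partial_\omega^k(\chi F_x)|d\omega\leq Cc^{k+2}M/\delta.
\]
We use this with $k=0$, and with $k=2$ after two integrations by parts, to get
\[
|K(x,t)|+|\partial_xK(x,t)|\leq\frac{Cc^4}{c^2+t^2}\,\frac M\delta.
\]
This proves (\ref{size}).

Next, let $a_x(t)=[\ell(x+t)-\Lambda(x)]\varphi(t)$. Since $\theta-f(y)=r(y)+\theta-y$,
\[
E[\ell(\theta-f(Y))-\Lambda(r(Y))]=\int a_{r(y)}(\theta-y)dy.
\]
By Fubini's theorem, the expectation in (\ref{bias}) is thus $-\int B_{r(y)}(\theta-y)dy$, where $B_x=a_x-K(x,\cdot)*\varphi$. By (\ref{gabor}),
\[
\mathcal{F}B_x(\omega)=(1-\chi(\omega))e^{-\omega^2/2}F_x(\omega).
\]
This function vanishes for $|\omega|\leq c$. For $c\leq|\omega|\leq2c$ and $k\leq2$, its $k$-th derivative is at most $Cc^{k+1}M$ in modulus, by (\ref{Fbound}). For $|\omega|>2c$, the bound on $N$ in Lemma \ref{le:modulus} and Cauchy's inequality bound this derivative by $C|\omega|^{k+2}e^{-\omega^2/4}$. The integral of the latter over $|\omega|>2c$ is at most $Cc^{k+1}\delta^2\leq Cc^{k+1}M$. Hence $\int|\partial_\omega^k\mathcal{F}B_x|d\omega\leq Cc^{k+2}M$. As before, $|B_x(t)|\leq Cc^4M/(c^2+t^2)$ uniformly in $x$, and (\ref{bias}) follows.
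\end{proof}

The terms of (\ref{DC}) are dependent. To control their sum we write it as a Gaussian divergence, the structure that underlies the analysis of Stein's estimate in \cite{bezh21}. We need the following consequence of Meyer's inequalities \cite[Proposition 1.5.8]{nua06}. Let $\bZ\sim\mathcal{N}(\boldsymbol{0},\boldsymbol{I}_n)$ and $q\geq2$, and let $u:\R^n\to\R^n$ be locally Lipschitz, with $u$ and $\nabla u$ of polynomial growth. Then
\begin{equation}\label{meyer}
\Big\|\sum_{i=1}^n\big(Z_iu_i(\bZ)-\partial_iu_i(\bZ)\big)\Big\|_{L^q}\leq C_q\Big(\|Eu(\bZ)\|_2+\big\|\,\|\nabla u(\bZ)\|_F\big\|_{L^q}\Big),
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm and $C_q$ does not depend on $n$. Below, $\bz_{-i}$ denotes $\bz$ without its $i$-th coordinate.

\begin{lemma}\label{le:conc}
Let $g_1,\dots,g_n$ be measurable functions on $\R^n$. Suppose that $|g_i(\bz)|\leq A(1+|z_i|)$, and that $|g_i(\bz)-g_i(\bz')|\leq A'\|\bz-\bz'\|_2$ whenever $z_i=z_i'$. Then, for $q\geq2$,
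\[
\Big\|\sum_{i=1}^n\big(g_i(\bZ)-E[g_i(\bZ)\mid\bZ_{-i}]\big)\Big\|_{L^q}\leq C_q(A+A')\sqrt n.
\]
\end{lemma}

\begin{proof}
Let $\overline g_i$ be the $i$-th centered term, and define
\[
u_i(\bz)=\frac1{\varphi(z_i)}\int_{z_i}^\infty\overline g_i(t,\bz_{-i})\varphi(t)dt=-\frac1{\varphi(z_i)}\int_{-\infty}^{z_i}\overline g_i(t,\bz_{-i})\varphi(t)dt.
\]
Then $z_iu_i-\partial_iu_i=\overline g_i$ almost everywhere. Use the first expression for $z_i\geq0$ and the second for $z_i<0$. Since $\int_z^\infty(1+t)\varphi(t)dt\leq3\varphi(z)$ for $z\geq0$, we find that $|u_i|\leq CA$ and that $u_i$ is $CA'$-Lipschitz in $\bz_{-i}$. The differential equation gives $|\partial_iu_i|\leq CA(1+|z_i|)$. Hence $u$ is locally Lipschitz, $\|u\|_2\leq CA\sqrt n$, and
\[
\|\nabla u(\bz)\|_F\leq C(A+A')\sqrt n+CA\|\bz\|_2.
\]
Now apply (\ref{meyer}).
\end{proof}

\begin{theorem}\label{th:upper}
Assume \textbf{C1} and \textbf{C2}, and let $\delta=\max(n^{-1/2},\varepsilon)\leq e^{-2}$. The following bounds hold for all $\bmu$ and $Q_1,\dots,Q_n$.
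\begin{description}
\item[(a)] For every fit, $|E[DC_\delta(\hmu)-L(\hmu)]|\leq Cc^3M(\delta)$.
\item[(b)] If $\hmu^{(1)},\dots,\hmu^{(l)}$ satisfy \textbf{C3}, then for every $q\geq2$,
\[
E\max_s|DC_\delta(\hmu^{(s)})-L(\hmu^{(s)})|\leq C_q(1+S)\,l^{1/q}c^3M(\delta).
\]
If $\widehat s$ minimizes $DC_\delta(\hmu^{(s)})$, then $E[L(\hmu^{(\widehat s)})-\min_sL(\hmu^{(s)})]$ is at most twice this bound.
\end{description}
\end{theorem}

\begin{proof}
Let $O$ be the random set of contaminated indices, so that $E|O|=\varepsilon n$. Condition on $O$ and on the observations in $O$. The other observations are $Y_i=\mu_i+Z_i$ with independent standard normal $Z_i$. For one fit, $DC_\delta-L=n^{-1}\sum_ig_i$, where
\begin{equation}\label{gi}
g_i=\Lambda(r_i(Y_i))+\int K(r_i(y),Y_i-y)dy-\ell(\mu_i-\widehat{\mu}_i(\bY)).
\end{equation}
Put $A=c^3M(\delta)/\delta$, which is bounded away from zero by (\ref{range}).

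If $O$ is not empty then $\rho$ is bounded, and (\ref{size}) gives $|g_i|\leq CA$. So the indices in $O$ contribute at most $CA|O|/n$, for all fits simultaneously. The expectation of this quantity is at most $CA\delta$.

For $i\notin O$, (\ref{bias}) gives $|E[g_i\mid\bZ_{-i}]|\leq CA\delta$, and (a) follows. For these indices we also have $\mu_i-\widehat{\mu}_i=r_i(Y_i)-Z_i$. Since $\ell'$ is bounded, (\ref{size}) gives $|g_i|\leq CA(1+|Z_i|)$. Under \textbf{C3}, each $r_i(y)$ is $S$-Lipschitz in $\bZ_{-i}$, so by (\ref{size}) $g_i$ is $CAS$-Lipschitz in $\bZ_{-i}$. Lemma \ref{le:conc} now yields
\[
\Big\|\frac1n\sum_{i\notin O}g_i\Big\|_{L^q}\leq CA\delta+C_q(1+S)An^{-1/2}\leq C_q(1+S)A\delta.
\]
The expected maximum of $l$ absolute values is at most $l^{1/q}$ times their largest $L^q$ norm, which gives the first bound in (b). The second holds because the regret of $\widehat s$ is at most $2\max_s|DC_\delta(\hmu^{(s)})-L(\hmu^{(s)})|$.
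\end{proof}

As $q$ is arbitrary, polynomially many candidates cost only a factor $n^{o(1)}$.

Global minimizers of nonconvex objective functions, such as the MRPE, need not satisfy \textbf{C3}. They can be handled by adding a little noise to the data, a device used for the squared error in \cite{bre92, olleti24}. Let $\bV\sim\mathcal{N}(\boldsymbol{0},\boldsymbol{I}_n)$ be independent of $\bY$, and for $h>0$ write $\hmu_{h\bV}(\by)=\hmu(\by+h\bV)$.

\begin{theorem}\label{th:arbitrary}
Assume that $\rho$ is bounded and satisfies \textbf{C1}, and that $\varepsilon=0$. Let $\hmu^{(1)},\dots,\hmu^{(l)}$ be arbitrary fits. Take $n^{-1/2}\leq\delta\leq e^{-2}$ and $h=1/(\delta\sqrt n)$, and let $\widehat s$ minimize $E[DC_\delta(\hmu^{(s)}_{h\bV})\mid\bY]$. Then, for all $\bmu$ and $q\geq2$,
\[
EL(\hmu^{(\widehat s)}_{h\bV})\leq\min_sEL(\hmu^{(s)})+C_q\,l^{1/q}c^3M(\delta)+\frac{C}{\delta^2\sqrt n}.
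\]
For $\delta=n^{-1/5}$ the remainder is $O(l^{1/q}n^{-1/10}\log^2n)$.
\end{theorem}

\begin{proof}
For each value of $\bV$, form the terms (\ref{gi}) for the fit $\hmu^{(s)}_{h\bV}$. With $A$ as before, they are bounded by $CA$, and their conditional means given $\bZ_{-i}$ and $\bV$ are at most $CA\delta$ in modulus. The $i$-th term depends on $\bY_{-i}$ and $\bV_{-i}$ only through $\bY_{-i}+h\bV_{-i}$. Its average over $\bV$ is therefore a Gaussian smoothing of a bounded function, and is $CA/h$-Lipschitz in $\bY_{-i}$.

Put $\overline L_s=E[L(\hmu^{(s)}_{h\bV})\mid\bY]$. Since $1/(h\sqrt n)=\delta$, Lemma \ref{le:conc} gives, as in the previous proof,
\[
E\overline L_{\widehat s}\leq\min_sE\overline L_s+C_q\,l^{1/q}A\delta.
\]
The left side equals $EL(\hmu^{(\widehat s)}_{h\bV})$, because $\widehat s$ depends only on $\bY$. The Kullback--Leibler divergence of the law of $\bY+h\bV$ from that of $\bY$ is $n(h^2-\log(1+h^2))/2\leq nh^4/4$. By Pinsker's inequality, $|E\overline L_s-EL(\hmu^{(s)})|\leq C\sqrt nh^2=C/(\delta^2\sqrt n)$. The last assertion follows from (\ref{range}).
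\end{proof}

We do not claim that the rate in Theorem \ref{th:arbitrary} is optimal.

\subsection{Example: The deconvolution criterion for the RP loss under the MLRM}

For $\rho=\rho_\alpha$ the kernel is
\[
K(x,t)=-\frac{k_\alpha e^{-\lambda x^2/2}}{2\pi\alpha\sqrt{1+2\alpha}}\int\chi(\omega)\Big[e^{\lambda\omega^2/2}\cos\big(\omega(t+\lambda x)\big)-\cos(\omega t)\Big]d\omega.
\]
Least squares with a convex penalty satisfies \textbf{C3} with $S=1$ for every design, because its fitted values are a proximal map of $\bY$. Consider next a penalized MRPE whose objective function $\sum_i\rho_\alpha(y_i-\boldsymbol{X}_i^T\boldsymbol{\beta})+\mathrm{pen}(\boldsymbol{\beta})$ is $a$-strongly convex for all $\by$. Since $|\rho_\alpha''|\leq k_\alpha$, it satisfies \textbf{C3} with $S=k_\alpha\|\mathbb{X}\|_{op}^2/a$, where $\mathbb{X}$ is the design matrix. For $\varepsilon=0$ and fixed $l$ and $S$, Theorem \ref{th:upper} and (\ref{MRP}) bound the error and the regret by
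\[
O\big(n^{-(1+\alpha)/(2+4\alpha)}\log^2n\big).
\]
Theorem \ref{th:arbitrary} applies to the unpenalized MRPE, with no condition on the design or on the number of parameters.

\section{Lower bounds for arbitrary criteria}

In this section $\delta=\max(n^{-1/2},\varepsilon)\leq e^{-2}$. The lower bounds rest on one observation. An oscillation of frequency at least $c$ in the distribution of the means cannot be detected from the data, but it can still change the risk. For a bounded measurable function $D$, define
\[
J_\delta(D)=\sup\Big\{\Big|\int D(\theta)\varphi_R(\theta-x)e^{-\ii\omega\theta}d\theta\Big|:\ x\in\R,\ R\geq\omega\geq c\Big\}.
\]
For $f:\R\to\R$, let $\hmu^f$ be the fit with coordinates $f(Y_i)$.

\begin{lemma}\label{le:priors}
Assume \textbf{C1} and \textbf{C2}. Let $f(y)=y-r(y)$ and $f_0(y)=y-x_0$, where $r$ is measurable and $|r-x_0|\leq C_0$. Let
\[
D(\theta)=E\ell(\theta-f(\theta+Z))-\Lambda(x_0)
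\]
be the difference of their risks. Then the following hold, with $C$ depending only on $\rho$ and $C_0$.
\begin{description}
\item[(a)] $\Err(\hmu^f)\geq J_\delta(D)/12-C\delta$.
\item[(b)] There are two fits, each applying $f$ or $f_0$ to every coordinate, whose minimax regret is at least $J_\delta(D)/36-C\delta$.
\item[(c)] If $D$ takes both signs, then $\Reg(\hmu^f,\hmu^{f_0})\geq\vartheta J_\delta(D)/24-C\delta$, where $\vartheta>0$ depends only on $D$.
\end{description}
\end{lemma}

\begin{proof}
The function $D$ is continuous and bounded by $C$. Fix $x,R,\omega$ as in the definition of $J_\delta(D)$, and let $J$ be the modulus of the corresponding integral. Choose $\phi_0$ with $\int D(\theta)\varphi_R(\theta-x)\cos(\omega\theta+\phi_0)d\theta=J$. Define the probability densities
\[
\pi_\pm(\theta)=\varphi_R(\theta-x)\Big[1\pm\frac{\cos(\omega\theta+\phi_0)-e_0}{8}\Big],
\]
where $e_0$ is the mean of the cosine under $\varphi_R(\cdot-x)$. We have $|e_0|\leq e^{-\omega^2R^2/2}\leq\delta^4$, so
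\begin{equation}\label{gap}
\int D\,(\pi_+-\pi_-)=J/4+O(\delta).
\end{equation}

Under the prior $\varphi_R(\cdot-x)$, the posterior of $\theta$ given $\theta+Z$ is normal with variance $R^2/(R^2+1)$. Since $R\geq\omega\geq c$, the posterior mean of $e^{\ii\omega\theta}$ has modulus at most $\sqrt e\,\delta$. Therefore
\begin{equation}\label{close}
\pi_\pm*\varphi=p_0(1\pm\zeta),\qquad|\zeta|\leq\delta/4,
\end{equation}
for a density $p_0$ and a function $\zeta$ with $\int p_0\zeta=0$.

Let $P_\pm$ be the joint law under which the $\mu_i$ are independent with density $\pi_\pm$, and the contamination is chosen as follows.

If $\delta=n^{-1/2}$, take $Q_i=\mathcal{N}(\mu_i,1)$. By (\ref{close}), the $\chi^2$ divergence between the two marginal laws of $Y_i$, in either direction, is at most $1/(3n)$. The total variation distance between the laws of $\bY$ is then at most $\frac12(e^{1/3}-1)^{1/2}<1/3$.

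If $\delta=\varepsilon$, let $Q_i$ have density $p_0(1\mp(1-\varepsilon)\zeta/\varepsilon)$. Then the two laws of $\bY$ coincide.

Under $P_\pm$, the loss $L(\hmu^f)$ is an average of independent terms with variance at most $C$. Indeed, an uncontaminated term is $\ell(r(Y_i)-Z_i)=\Lambda(x_0)+O(1+|Z_i|)$, and $\ell$ is bounded if $\varepsilon>0$. Contamination changes the mean by $O(\varepsilon)$. Hence, with $m_\pm=\Lambda(x_0)+\int D\pi_\pm$,
\begin{equation}\label{lossconc}
E_\pm|L(\hmu^f)-m_\pm|\leq C\delta,\qquad E_\pm|L(\hmu^{f_0})-\Lambda(x_0)|\leq C\delta.
\end{equation}
For any statistic $U$, the bound on the total variation distance gives
\[
E_+|U-m_+|+E_-|U-m_-|\geq\tfrac23|m_+-m_-|.
\]
With (\ref{gap}) and (\ref{lossconc}), and after taking the supremum over $x,R,\omega$, this proves (a).

For selection, suppose that the difference of two losses satisfies $E_\pm|L_1-L_2\mp d|\leq C\delta$ for some $d\geq0$. The worst case regret of any rule $\widehat s$ is at least
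\begin{equation}\label{testing}
\tfrac12E_+[(L_1-L_2)1_{\{\widehat s=1\}}]+\tfrac12E_-[(L_2-L_1)1_{\{\widehat s=2\}}]\geq d/3-C\delta.
\end{equation}

For (b), let the first fit apply $f$ to the first $\lfloor n/2\rfloor$ coordinates, and let the second apply it to the last $\lfloor n/2\rfloor$. Both apply $f_0$ elsewhere. Redefine $P_\pm$ by reversing the signs of the prior and of the contamination on the last $\lfloor n/2\rfloor$ coordinates. The bound on the total variation distance is unchanged, and (\ref{testing}) applies with $d=\lfloor n/2\rfloor J/(4n)\geq J/12$.

For (c), choose $a>0$ such that the range of $D$ contains $[-a,a]$, and $\vartheta\in(0,1)$ with $\vartheta\|D\|_\infty\leq(1-\vartheta)a$. There is a point $\theta_0$ with
\[
\vartheta\int D(\theta)\varphi_R(\theta-x)d\theta+(1-\vartheta)D(\theta_0)=0.
\]
Replace $\pi_\pm$ by its mixture, with weights $\vartheta$ and $1-\vartheta$, with the point mass at $\theta_0$. Then (\ref{close}) still holds, with new $p_0$ and $\zeta$, and (\ref{testing}) applies with $d=\vartheta J/8$.
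\end{proof}

We can now show that the modulus gives the optimal rate for every loss.

\begin{theorem}\label{th:lower}
Assume \textbf{C1} and \textbf{C2}. There is $\delta_0>0$, depending only on $\rho$, such that for $\delta\leq\delta_0$ and every $S\geq0$ both
\[
\sup_{\hmu}\Err(\hmu)\qquad\text{and}\qquad\sup_{\hmu^{(1)},\hmu^{(2)}}\Reg(\hmu^{(1)},\hmu^{(2)})
\]
lie between $C^{-1}c^{-4}M(\delta)$ and $C(1+S)c^3M(\delta)$. Here the suprema are over all fits satisfying \textbf{C3}. The lower bound already holds for coordinatewise fits that are nondecreasing and $2$-Lipschitz.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{th:upper}. For the lower bound, write $M=M(\delta)$ and $G(x,\xi)=e^{-\xi^2/2}\Lambda'(x-\ii\xi)$. By Lemma \ref{le:modulus}, $G$ is bounded, and $|G(x,\xi)|\leq Cc\delta^2<M/2$ for $\xi>2c$ and small $\delta$. So there are $x_0\in\R$ and $\omega\in[c,2c]$ with $|G(x_0,\omega)|\geq M/2$.

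Let $h=h_0/c$, where $h_0\in(0,1]$ is a small constant, and take
\[
r(y)=x_0+(h-|y|)_+.
\]
The rule $f(y)=y-r(y)$ is nondecreasing and $2$-Lipschitz. The function $D$ of Lemma \ref{le:priors} is
\[
D(\theta)=\int\big[\ell(r(y)+\theta-y)-\ell(x_0+\theta-y)\big]\varphi(\theta-y)dy.
\]
By (\ref{gabor}),
\[
\mathcal{F}D(\xi)=\int_{-h}^h\int_0^{h-|y|}e^{-\ii\xi y}G(x_0+v,\xi)\,dv\,dy.
\]
The domain of integration has area $h^2$, so $|\mathcal{F}D|\leq Ch^2$ everywhere. For $|\xi-\omega|\leq1/c$, (\ref{cauchy}) gives $|G|\leq CM$ and $|\partial_xG|+|\partial_\xi G|\leq CcM$. Therefore
\[
|\mathcal{F}D(\xi)-h^2G(x_0,\omega)|\leq Ch_0h^2M\qquad\text{for }|\xi-\omega|\leq h.
\]

Take $R=2c/h\geq\omega$. Then $P(|Z|/R>h)\leq2\delta^4$, and
\[
\int D(\theta)\varphi_R(\theta)e^{-\ii\omega\theta}d\theta=\frac{E\,\mathcal{F}D(\omega+Z/R)}{\sqrt{2\pi}R}=\frac{h^2}{\sqrt{2\pi}R}\big[G(x_0,\omega)+O(h_0M+\delta^4)\big].
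\]
For $h_0$ and $\delta$ small enough, this gives $J_\delta(D)\geq C^{-1}c^{-4}M$. By (\ref{range}), $c^{-4}M/\delta\to\infty$ as $\delta\to0$. Parts (a) and (b) of Lemma \ref{le:priors} complete the proof.
\end{proof}

In particular, for $\varepsilon=0$ and every loss satisfying \textbf{C1}, the optimal rate is at least $n^{-1/2}\exp(b'\sqrt{\log n})$ for some $b'>0$ and all large $n$, and at most $C(1+S)n^{-1/4}\log^2n$.

The fits in this proof depend on $\delta$. To treat familiar estimators we use the following lemma, which turns a singularity into a lower bound.

\begin{lemma}\label{le:sing}
Let $D=m*\varphi_\sigma$, where $0<\sigma<1$ and $m$ is a signed measure with $\sup_x|m|([x,x+1])<\infty$. Suppose that, for some $k\geq1$, the distributional derivative $m^{(k)}$ is a finite measure in a neighborhood of a point $t_0$ and has an atom at $t_0$. Then $J_\delta(D)\geq\delta^{\sigma^2+o(1)}$ as $\delta\to0$.
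\end{lemma}

\begin{proof}
We may assume $t_0=0$. Fix $\eta>0$; constants may now depend on $m$, $k$ and $\eta$. Let $p$ be a smooth probability density supported in $[1,1+\eta]$, and let $\psi=\mathcal{F}p$. This is a Schwartz function with $\psi(0)=1$. As $c\to\infty$,
\begin{equation}\label{atom}
c^k\int\psi^{(k)}(ct)\,dm(t)=(-1)^k\langle m^{(k)},\psi(c\,\cdot)\rangle\longrightarrow(-1)^km^{(k)}(\{0\})\neq0.
\end{equation}
To see this, split $\psi(c\,\cdot)$ with a fixed smooth cutoff around $0$. Dominated convergence applies to the inner part, and the outer part tends to zero in the Schwartz space.

Put $R=c^{k+1}$ and $R_1^2=R^2+\sigma^2$. Inserting the factor $e^{-t^2/(2R_1^2)}$ in the integral in (\ref{atom}) changes that integral by $O(R^{-2})=o(c^{-k})$. Since $\psi^{(k)}(ct)=\int(-\ii\xi)^kp(\xi)e^{-\ii c\xi t}d\xi$, for large $c$ there is $\omega_1\in[c,(1+\eta)c]$ with
\[
\Big|\int\varphi_{R_1}(t)e^{-\ii\omega_1t}dm(t)\Big|\geq C^{-1}c^{-2k-1}.
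\]
Let $\omega=\omega_1R_1^2/R^2$. For large $c$ we have $c\leq\omega\leq(1+2\eta)c\leq R$. A Gaussian integration gives
\[
\int D(\theta)\varphi_R(\theta)e^{-\ii\omega\theta}d\theta=e^{-\omega^2\sigma^2R^2/(2R_1^2)}\int\varphi_{R_1}(t)e^{-\ii\omega_1t}dm(t).
\]
Hence $J_\delta(D)\geq C^{-1}c^{-2k-1}\delta^{\sigma^2(1+2\eta)^2}$, and $\eta$ is arbitrary.
\end{proof}

For the RP loss, the measure $m$ is explicit. Completing the square in $\theta$ shows that, for any measurable rule $f(y)=y-r(y)$,
\begin{equation}\label{push}
E\,e^{-\kappa(\theta-f(\theta+Z))^2/2}=\sigma\,(m_f*\varphi_\sigma)(\theta),\qquad\sigma^2=\frac1{1+\kappa}=1-\lambda,
\end{equation}
where $m_f$ is the image of the measure $e^{-\lambda r(y)^2/2}dy$ under the map
\[
t(y)=y-\lambda r(y)=\frac{y+\kappa f(y)}{1+\kappa}.
\]
The weight equals $e^{-(t(y)-y)^2/(2\lambda)}$, so $\sup_xm_f([x,x+1])<\infty$.

\subsection{Example: Selecting between least squares and the lasso}\label{sec:lasso}

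Consider the MLRM with design matrix $\boldsymbol{I}_n$. The least squares fit is $\bY$. The lasso fit $\hmu^\tau$ is soft thresholding at $\tau$, with residual curve $r(y)=\max(-\tau,\min(y,\tau))$. Under the squared error, the error of Stein's estimate for either fit is an average of independent centered terms with bounded variance. The error and the regret are then $O(n^{-1/2})$.

\begin{theorem}\label{th:lasso}
Fix $\tau>0$ and assume \textbf{C2}. As $\delta\to0$, both $\Err(\hmu^\tau)$ and $\Reg(\hmu^\tau,\bY)$ are equal to
\begin{description}
\item[(a)] $\delta^{(1+\alpha)/(1+2\alpha)+o(1)}$, if $\rho=\rho_\alpha$;
\item[(b)] $\delta^{1/2+o(1)}$, if $\rho$ is Lipschitz, even, nondecreasing on $[0,\infty)$ and piecewise $C^\infty$, but not $C^\infty$.
\end{description}
In (b), piecewise $C^\infty$ means that there are finitely many knots, at which all derivatives have finite one-sided limits. This covers the absolute, Huber and Tukey biweight losses.
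\end{theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{th:upper} with $S=0$, together with (\ref{MRP}) and (\ref{range}).

For the lower bounds we apply Lemma \ref{le:priors} with $x_0=0$. In both cases $\ell$ and $\Lambda$ are even and strictly increasing on $[0,\infty)$. Since $|f(Z)|<|Z|$ almost surely, $D(0)<0$. Also, $D(\theta)\to\Lambda(\tau)-\Lambda(0)>0$ as $\theta\to\infty$. So $D$ takes both signs, and it remains to check the hypothesis of Lemma \ref{le:sing}. Additive constants in $D$ only add a multiple of Lebesgue measure to $m$.

In case (a), use (\ref{push}). The measure $m_f$ has a piecewise smooth density, which jumps at $t_0=(1-\lambda)\tau$ from $e^{-\lambda\tau^2/2}/(1-\lambda)$ to $e^{-\lambda\tau^2/2}$. The lemma applies with $k=1$ and $\sigma^2=(1+\alpha)/(1+2\alpha)$.

In case (b), let $Y,Y'$ be independent $\mathcal{N}(\theta,1)$ variables. Their mean is $\mathcal{N}(\theta,1/2)$ and is independent of $X=(Y'-Y)/2$. Conditioning on the mean gives
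\[
E\rho(Y'-f(Y))=(m*\varphi_{1/\sqrt2})(\theta),\qquad m(t)=E\rho\big(2X+r(t-X)\big).
\]
The function $m$ is bounded, and
\[
m'(t)=\int_{2t-\tau}^{2t+\tau}\rho'(v)\varphi_{1/\sqrt2}(v-t)dv.
\]
Let $t_1$ be the largest point at which $\rho$ is not $C^\infty$, and let $j\geq1$ be the lowest order of a derivative that jumps there. Put $t_0=(t_1+\tau)/2$. For $t$ near $t_0$, the upper limit of integration stays where $\rho$ is smooth, while the lower limit crosses $t_1$. Differentiating $j$ more times, we see that $m$ is piecewise smooth near $t_0$ and that $m,\dots,m^{(j)}$ are continuous there. The jump of $m^{(j+1)}$ at $t_0$ is $-2^j\varphi_{1/\sqrt2}(t_0-\tau)$ times that of $\rho^{(j)}$ at $t_1$. The lemma applies with $k=j+2$ and $\sigma^2=1/2$.
\end{proof}

The proof of (b) explains the rate $n^{-1/4}$. The risk has an unbiased estimate based on the mean of two replicates, and only one replicate is available.

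\section{The restricted model}

We now turn to the MRPE itself, and to the comparison of a full model with a restricted one, as in \cite[Section 4]{fejamipa23}. In this section $\rho=\rho_\alpha$ and $\varepsilon=0$.

Let $n$ be even. The full model leaves $\bmu$ free, and its MRPE fit is $\bY$. The restricted model imposes
\begin{equation}\label{restr}
\mu_{2j-1}=\mu_{2j},\qquad j=1,\dots,n/2.
\end{equation}
Let $\tmu$ be the restricted MRPE fit. When the objective function of a location parameter has several global minimizers, we take the largest. The true $\bmu$ need not satisfy (\ref{restr}), and we write $\theta_j=(\mu_{2j-1}-\mu_{2j})/\sqrt2$ and $W_j=(Y_{2j-1}-Y_{2j})/\sqrt2\sim\mathcal{N}(\theta_j,1)$.

\begin{lemma}\label{le:pair}
The expected average loss of $\tmu$ on the $j$-th pair is $T(\theta_j)$, where
\begin{equation}\label{Tpair}
T(\theta)=\frac1\alpha-B\sum_\pm E\exp\Big(-\frac{\kappa_*}2\big(\theta\mp\gamma(\theta+Z)\big)^2\Big),\qquad\kappa_*=\frac{\alpha}{2+3\alpha},
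\end{equation}
for a constant $B>0$ and a measurable function $\gamma$ depending only on $\alpha$. The function $D=T-\Lambda(0)$ takes both signs, and
\[
J_\delta(D)\geq\delta^{(2+3\alpha)/(2+4\alpha)+o(1)}\qquad\text{as }\delta\to0.
\]
\end{lemma}

\begin{proof}
Consider one pair, with mean $\overline Y$ and $W=w$. Write its fitted value as $\overline Y+\gamma/\sqrt2$. The MRPE maximizes $e^{-\alpha\gamma^2/4}\cosh(\alpha w\gamma/2)$. Put $w_0=\sqrt{2/\alpha}$. By the concavity of $\tanh$ on $[0,\infty)$, the largest maximizer $\gamma(w)$ is $0$ for $|w|\leq w_0$. Otherwise it is the unique positive root of
\[
\gamma=|w|\tanh(\alpha|w|\gamma/2).
\]

The mean $\overline Y$ has variance $1/2$ and is independent of $W$. Hence, with $\ell_1(t)=E\ell(t+Z/\sqrt2)$,
\[
T(\theta)=\frac12\sum_\pm E\,\ell_1\Big(\frac{\theta\mp\gamma(\theta+Z)}{\sqrt2}\Big).
\]
Computing $\ell_1$ gives (\ref{Tpair}), with $\kappa_*=\kappa/(2+\kappa)$. We have $\Lambda(0)=E\ell_1(Z/\sqrt2)$ and $\gamma(w)<|w|$ for $w\neq0$, so $D(0)<0$. As $w\to\infty$ we have $w-\gamma(w)\to0$, so $D(\theta)\to(1/\alpha-\Lambda(0))/2>0$ as $\theta\to\infty$.

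By (\ref{push}) with $\kappa_*$ in place of $\kappa$, $D$ is a constant plus a nonzero multiple of $m*\varphi_\sigma$, where $m=m_\gamma+m_{-\gamma}$ and $\sigma^2=1/(1+\kappa_*)=(2+3\alpha)/(2+4\alpha)$. We examine $m$ near $t_0=w_0/(1+\kappa_*)$. It is the sum of three parts.

The values $|w|\leq w_0$ contribute a smooth positive density restricted to $[-t_0,t_0]$. This density jumps at $t_0$.

The values $w<-w_0$ are mapped to negative $t$, because $\gamma(w)<|w|$. They contribute nothing near $t_0$.

For $w>w_0$, the two branches $(w,\pm\gamma(w))$ join to form the analytic curve
\[
w=\sqrt{(2/\alpha)\,v\coth v},\qquad\gamma=w\tanh v,\qquad v\in\R.
\]
On this curve $d\gamma/dv>0$, so $w$ is an even analytic function of $\gamma$, with
\[
\frac{dw}{d\gamma}=\coth v\ \frac{\sinh2v-2v}{\sinh2v+2v}.
\]
For $x=2v>0$, the logarithmic derivative of this slope has the sign of
\[
x\sinh2x+x^2-3\sinh^2x=\sum_{k\geq2}\Big(k-\frac32\Big)\frac{(2x)^{2k}}{(2k)!}>0.
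\]
Hence $t=(w+\kappa_*\gamma)/(1+\kappa_*)$ is a strictly convex function of $\gamma$. It tends to $+\infty$ at both ends. At $\gamma=0$ it equals $t_0$ and has a positive derivative. So it takes the value $t_0$ at exactly two points, with a nonzero derivative at both. The measure being transported is a smooth function times $|dw/d\gamma|\,d\gamma$. Its image therefore has a Lipschitz density near $t_0$.

Thus $m'$ is a finite measure near $t_0$ with an atom at $t_0$, and Lemma \ref{le:sing} applies.
\end{proof}

\begin{theorem}\label{th:pair}
Fix $\alpha>0$ and let $\varepsilon=0$. As $n\to\infty$ through even values, both $\Err(\tmu)$ and $\Reg(\tmu,\bY)$ are equal to
\[
n^{-(2+3\alpha)/(4+8\alpha)+o(1)}.
\]
\end{theorem}

\begin{proof}
Both losses are averages of $n/2$ independent bounded terms. So, up to $O(n^{-1/2})$ in $L^1$ and uniformly in $\bmu$,
\begin{equation}\label{reduce}
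L(\tmu)=\frac2n\sum_jT(\theta_j),\qquad L(\bY)=\Lambda(0).
\end{equation}

For the upper bounds, let $\alpha_*=\alpha/(2+2\alpha)$, so that $\alpha_*/(1+\alpha_*)=\kappa_*$. By (\ref{Tpair}), $T$ is an affine function of the risks of the two rules $\pm\gamma$ under the loss $\rho_{\alpha_*}$. Apply Theorem \ref{th:upper} to these coordinatewise fits of the data $W_1,\dots,W_{n/2}$. Their losses are also within $O(n^{-1/2})$ of their expectations. By (\ref{MRP}), we obtain an estimate of $L(\tmu)$ with error $O(n^{-(1+\alpha_*)/(2+4\alpha_*)}\log^2n)$, and
\[
\frac{1+\alpha_*}{2+4\alpha_*}=\frac{2+3\alpha}{4+8\alpha}.
\]
Comparing this estimate with $\Lambda(0)$ gives a selection rule with regret of the same order.

For the lower bounds, take $\mu_{2j-1}=-\mu_{2j}=\theta_j/\sqrt2$. The sums of the pairs are then independent of the $W_j$, and their law does not depend on the $\theta_j$. Give the $\theta_j$ the priors from the proof of Lemma \ref{le:priors}, with $n/2$ observations, $\delta=(n/2)^{-1/2}$ and $D=T-\Lambda(0)$. The bound on the total variation distance is unchanged, and (\ref{reduce}) gives (\ref{lossconc}) for the two present fits. The arguments for parts (a) and (c) therefore apply, and Lemma \ref{le:pair} completes the proof.
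\end{proof}

The same singularity rules out exact unbiasedness in the simplest regression model, at every sample size.

\begin{theorem}\label{th:nounbiased}
Let $\alpha>0$, $\varepsilon=0$ and $n\geq2$, and let $\hmu$ be the MRPE fit of the location model $\mu_1=\dots=\mu_n$. There is no statistic $U$ such that $\sup_{\bmu}E_{\bmu}|U|<\infty$ and
\[
E_{\bmu}U=E_{\bmu}L(\hmu)\qquad\text{for all }\bmu\in\R^n.
\]
\end{theorem}

\begin{proof}
Suppose that $U$ exists; constants may now depend on $U$ and $n$. For $a>0$ let
\[
\bmu(\theta,a)=\big(\theta/\sqrt2,\ -\theta/\sqrt2,\ a,\ 2a,\ \dots,\ (n-2)a\big),\qquad T_a(\theta)=E_{\bmu(\theta,a)}U.
\]
Since $|\varphi(x+\ii y)|=\varphi(x)e^{y^2/2}$, each $T_a$ extends to an entire function with
\begin{equation}\label{growth}
|T_a(x+\ii y)|\leq Ce^{y^2/2},
\end{equation}
where $C$ does not depend on $a$.

Fix $\theta$ and the noise, and let $a\to\infty$. The MRPE maximizes $F_1+F_2$, where
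\[
F_1(\beta)=\sum_{i\leq2}e^{-\alpha(Y_i-\beta)^2/2},\qquad F_2(\beta)=\sum_{i>2}e^{-\alpha(Y_i-\beta)^2/2}.
\]
We have $\max F_1>1$. For $|\beta|>a/2$, $F_1+F_2\leq1+o(1)$. For $|\beta|\leq a/2$, $F_2$ is nondecreasing and tends to zero uniformly. So the maximizers approach those of $F_1$. Since $F_1$ is symmetric about $(Y_1+Y_2)/2$, reflection shows that the largest maximizer is eventually at least $(Y_1+Y_2)/2$. It therefore converges to the MRPE of the first pair. By bounded convergence,
\[
T_a(\theta)\longrightarrow\frac{2T(\theta)+(n-2)/\alpha}{n}\qquad\text{for every real }\theta.
\]

By (\ref{growth}) and Montel's theorem, $D=T-\Lambda(0)$ extends to an entire function with $|D(x+\ii y)|\leq Ce^{y^2/2}$. In the integral defining $J_\delta(D)$, move the contour to $\R-\ii\omega$. The integral is then bounded by
\[
Ce^{\omega^2/2}e^{\omega^2/(2R^2)}e^{-\omega^2}\leq C\delta.
\]
Thus $J_\delta(D)\leq C\delta$ for all small $\delta$. This contradicts Lemma \ref{le:pair}, because $(2+3\alpha)/(2+4\alpha)<1$.
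\end{proof}

With known variance, the $RP_{NH}$-criterion for the location model is bounded. Hence its unbiasedness for possibly misspecified models can hold only asymptotically, and no other bounded penalty makes it exact.

\section{Conclusions}

For normal observations with known variance, we have determined how accurately a robust prediction loss can be estimated, and how well one can select with respect to it. In the worst case over Lipschitz fits, both answers are given up to logarithmic factors by the modulus $M$, and the deconvolution criterion attains them. Losses with a knot, such as those of Huber and Tukey, have the smallest possible exponent, $1/4$. The RP losses do strictly better, with an exponent that falls from $1/2$ to $1/4$ as $\alpha$ grows. The tuning parameter therefore controls the difficulty of model selection, in addition to the usual balance between efficiency and robustness.

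Several questions remain. We have not found the exact logarithmic factors. For arbitrary discontinuous fits, including the MRPE in a general design, Theorem \ref{th:arbitrary} gives consistency without a matching lower bound. Unknown variances and non-normal errors are covered only when they lie in the neighborhood (\ref{model}). Finally, the criterion requires refitting along each residual curve, and we have not studied its numerical performance.

\end{document}
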